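# Efficient Conditional Variance Estimation with Heavy Tailed Independent Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional variance at a point in a heteroscedastic regression or autoregression. The innovations are independent of the covariate and the past, and have an unknown bounded density. Our estimator smooths a data-driven log-scale statistic computed on small blocks. It is asymptotically normal if $P(|\varepsilon|>t)=o(t^{-10/3})$, the mean is Hölder of order above $1/5$, the variance is smooth, the design is regular, and the process is absolutely regular at a logarithmic rate. When the Fisher information is finite, the asymptotic variance equals the information bound. For independent data, we show that no regular estimator with the same kernel has a smaller variance, and that the tail condition is necessary for a locally uniform limit law at rate $n^{2/5}$. For Pareto-type tails at or beyond the boundary, we obtain limits with a stable component.

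**Keywords.** Conditional variance, equivariance, Fisher information, heavy tails, log-transformation, stable law, volatility.

**Short title.** Efficient Conditional Variance.

## 1 Introduction

Consider $n$ observations from a strictly stationary process $\{(Y_i,X_i)\}$ satisfying

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad Var(\varepsilon_i|X_i)=1.\tag{1.1}$$

The target is $\sigma^2(x)$ at a given point $x$. Write $\nu=\log\sigma^2$, let $p$ be the density of $X_i$, and put $R(W)=\int W^2$ for a kernel $W$.

Fan and Yao (1998) smoothed squared residuals, and Yu and Jones (2004) used a local Normal likelihood. With bandwidth $h$, both estimators have asymptotic variance $\sigma^4(x)\bar\lambda^2R(W)/\{nhp(x)\}$, where $\bar\lambda^2=Var(\varepsilon^2|X=x)$. Chen, Cheng and Peng (2009), henceforth CCP, smoothed the logarithms of the squared residuals and corrected the result by a global constant. Their Theorem 1 replaces $\bar\lambda^2$ by $\lambda^2=Var(\log\varepsilon^2|X=x)$, which helps for heavy tails but more than doubles the variance for Normal errors. It assumes more than four moments of $Y$, two derivatives of $m$, and mixing coefficients that are $o(j^{-6})$. Their Remark 3 suggests that the moment condition can be weakened, without saying how far.

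Related work treats these issues separately.

- *Efficiency.* The closest result is that of Jin, Su and Xiao (2015), whose local profile likelihood estimator matches the local likelihood estimator based on the true error density. The information bound is therefore not new in smooth models. Their method relies on a local polynomial fit of $m$ and an estimated error likelihood. For adaptive estimation of the mean, see Linton and Xiao (2007) and Young, Shah and Samworth (2026).
- *Rough means.* With independent data and four moments, difference methods reach the rate $n^{-2/5}$ when $m$ is Hölder of order $1/5$. This order is the minimax boundary in the classes studied by Wang et al. (2008) and Shen et al. (2020); see also Brown and Levine (2007).
- *Infinite fourth moments.* In parametric GARCH models, Hall and Yao (2003) found stable limits. Fan, Qi and Xiu (2014) combined a heavy tailed quasi-likelihood with a scale correction.

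We construct one estimator that has the optimal variance with a rough mean, dependent data and possibly infinite fourth moments. We also find the exact tail condition for this.

We keep the scheme of CCP: smooth on the log scale, then correct by one constant. In place of a log squared residual we use a statistic $T$ of $k$ neighbouring responses such that

$$T(c+sy_1,\dots,c+sy_k)=T(y_1,\dots,y_k)+\log s^2,\qquad c\in\mathbb R,\ s>0.\tag{1.2}$$

Such a statistic needs no estimate of $m$. Its bias as an estimate of $\nu$ is essentially the same everywhere, so the final correction removes it. We may therefore choose $T$ just to minimize its variance. There are four steps.

**Blocks.** Let $k\ge8$ be a power of two with $k\to\infty$ and $k=O(\log n)$. Cut the series into segments numbered $0,\dots,k$. Each has length $n_0=\lfloor n/(k+1)\rfloor-\lfloor n/k^2\rfloor$, and they are separated by gaps of length $\lfloor n/k^2\rfloor$. Thus $kn_0/n\to1$.

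Fix a compact interval $I$ centred at $x$. Divide it into $M=\lceil n^{1/4}\rceil$ equal *cells*, and each cell into $\lceil n^{3/4}/\log^3n\rceil$ equal *bins*. Bin $b$ has centre $z_b$ and width $\delta\asymp n^{-1}\log^3n$. The *block* $A=(b,s)$ takes from each of the segments $1,\dots,k$ the $s$th observation whose covariate falls in bin $b$. Its response vector is $Y_A\in\mathbb R^k$.

**Choice of the statistic.** For nonconstant $y\in\mathbb R^r$, let $Q(y)=\sum_j(y_j-\bar y)^2$ and $u_j=(y_j-\bar y)/Q(y)^{1/2}$. Consider the functions

$$H(y)=\log Q(y)+\prod_{i=1}^{l}\Big(\sum_{j=1}^ru_j^{a_i}\Big),\tag{1.3}$$

where $r\in\{8,16,32,\dots\}$, $l\ge0$, and the $a_i\ge3$ are integers. Call $r$ the size and $\sum a_i$ the degree. List these functions in a fixed order $H_1,H_2,\dots$, starting with $r=8$, $l=0$.

For $y\in\mathbb R^k$ and $H_i$ of size $r\le k$, let $\bar H_i(y)$ be the average of $H_i$ over the $k/r$ consecutive disjoint subvectors of length $r$. Define

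$$\mathcal T_k=\Big\{\sum c_i\bar H_i:\ \sum c_i=1,\ \sum|c_i|\le k\Big\},$$

where the sums run over those $i\le k$ whose size and degree are at most $k$. Every member of $\mathcal T_k$ satisfies (1.2).

From segment 0, take the first $kM$ responses with covariate in $[x,x+n^{-1/2}]$, and group them consecutively into $M$ vectors of length $k$. Let $\hat v(T)$ be the sample variance of $T$ over these vectors. Let $\hat T$ minimize $\hat v$ over $\mathcal T_k$, which is a convex quadratic program.

**Smoothing.** Let $w_b=W\{(z_b-x)/h\}/\sum_{b'}W\{(z_{b'}-x)/h\}$. Let $\hat N_1$ be the smallest bin count over the segments $1,\dots,k$ and the bins with $w_b\ne0$. Put

$$\hat\nu(x)=\sum_bw_b\,\frac1{\hat N_1}\sum_{s=1}^{\hat N_1}\hat T(Y_{(b,s)}).$$

**Normalization.** Let $\hat N_2$ be the corresponding smallest count over all bins. For a cell $G$, let $\mathrm{av}_G$ denote the average over blocks $(b,s)$ with $b$ in $G$ and $s\le\hat N_2$. With $S^2=Q/(k-1)$, put

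$$\hat D=\frac1M\sum_G\mathrm{av}_G\{S^2(Y_A)\}\exp\big[-\mathrm{av}_G\{\hat T(Y_A)\}\big].$$

The estimator is

$$\hat\sigma^2(x)=\hat D\exp\{\hat\nu(x)\},\tag{1.4}$$

and is set to 1 if any step is undefined. It is always positive.

Several ingredients have precedents. Brown, Cai and Zhou (2008) smoothed binwise robust statistics and removed their common bias. Ghement, Ruiz and Zamar (2008) estimated scale robustly from differences. Improving an equivariant statistic by polynomials in ancillaries is Kagan's idea of polynomial Pitman estimation; see Kagan et al. (2013). Lemma 2 below is a location-scale relative of a result of Port and Stone (1974).

Section 2 gives the normal limit and compares it with earlier ones. Section 3 treats heavier tails, and Section 4 gives lower bounds. The proofs are in Section 5. All results are asymptotic, and we make no claim about finite sample performance.

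## 2 Asymptotic Normality

We use the following conditions.

**(C1)** $\varepsilon_i$ is independent of the $\sigma$-field generated by $X_i$ and $\{(Y_j,X_j):j<i\}$. It has mean 0, variance 1 and a bounded density $f$.

**(C2)** On $I$, the density $p$ is continuous and positive, $\nu$ is Lipschitz, and $m$ is Hölder of some order $\alpha>1/5$. Also $\nu$ is twice differentiable at $x$.

**(C3)** $W$ is symmetric, bounded and Riemann integrable, has bounded support, and satisfies $\int W=1$.

**(C4)** With $\mathcal F_i^j$ generated by observations $i,\dots,j$,
$$\beta(j):=\sup_iE\sup_{B\in\mathcal F_{i+j}^\infty}|P(B|\mathcal F_1^i)-P(B)|=o\{(\log j)^{-3}\}.$$
Further, $P(X_1\in J,X_{1+j}\in J)\le C|J|^2$ for all $j\ge1$ and all intervals $J\subset I$.

**(C5)** $h\to0$ and $nh^2\to\infty$.

The tail condition is

$$t^{10/3}P(|\varepsilon|>t)\to0\qquad\text{as }t\to\infty.\tag{2.1}$$

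In the spirit of Huber's (1964) variational definition of information, let $\Psi$ be the class of $C^1$ functions $\psi$ with bounded derivative such that $E\psi'(\varepsilon)=0$ and $E\{\varepsilon\psi'(\varepsilon)\}=2$. Put

$$V=\inf_{\psi\in\Psi}Var\,\psi(\varepsilon).\tag{2.2}$$

We say that $f$ has *finite information* if it is absolutely continuous and $\int(1+u^2)f'(u)^2/f(u)\,du<\infty$. In that case, $\mathcal I$ denotes the covariance matrix of the location and scale scores $\ell_1=-f'/f$ and $\ell_2(u)=-1+u\ell_1(u)$. Write $\mu_2=\int t^2W(t)\,dt$.

**Theorem 1.** Under (C1)–(C5) and (2.1), $V$ is finite and

$$\sqrt{nh}\,\{\hat\sigma^2(x)-\sigma^2(x)-\theta_n\}\xrightarrow{d}N\big(0,\ p(x)^{-1}\sigma^4(x)\,V\,R(W)\big),$$

where $\theta_n=\frac12h^2\sigma^2(x)\ddot\nu(x)\mu_2+o_p(h^2)$. Moreover, $k\hat v(\hat T)\to V$ in probability. If $f$ has finite information, then $V=4(\mathcal I^{-1})_{22}$.

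The remainder in $\theta_n$ can be dropped when $nh^5=O(1)$. If $V=0$, the limit is a point mass.

**Remark 1.** We always have $V\le\bar\lambda^2$. Indeed, let $[u]_c$ be $u$ truncated to $[-c,c]$, take $\psi'$ proportional to $[u]_c-E[\varepsilon]_c$, and let $c\to\infty$. For symmetric $f$ we also have $V\le\lambda^2$: take $\psi$ proportional to $\log(u^2+c)$ and let $c\downarrow0$. We do not claim the latter inequality for asymmetric $f$, where the relevant comparison is Theorem 4.

For standardized $t$ errors with $d$ degrees of freedom, $V=2(d+3)/d$. The variance factors compare as follows.

| | $t_4$ | $t_5$ | $t_6$ | $t_8$ | Normal |
|---|---|---|---|---|---|
| Fan–Yao, $\bar\lambda^2$ | $\infty$ | 8 | 5 | 3.5 | 2 |
| CCP, $\lambda^2$ | 5.58 | 5.43 | 5.33 | 5.22 | 4.93 |
| Theorem 1, $V$ | 3.5 | 3.2 | 3 | 2.75 | 2 |

The $t_4$ law satisfies (2.1), but not the moment condition of CCP.

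**Remark 2.** No moment of $Y$ is assumed, and no smoothness is needed outside $I$. The bias has no term in $E\ddot\nu(X)$, unlike that of CCP. Since $W$ may take negative values, the symmetrized variance reduction of Cheng, Peng and Wu (2007) can be built into the kernel.

**Remark 3.** Three of our assumptions are not listed by CCP: (C1), the bivariate bound in (C4), and continuity of $p$ on a neighbourhood of $x$. Some restriction like (C1) is implicit in their method, which needs $E(\log\varepsilon^2|X)$ to be constant. The bivariate bound is automatic for independent pairs. It is also automatic when $X_i=Y_{i-1}$ and $\inf\sigma>0$, since the transition density is then bounded. This includes AR(1) models with ARCH(1) errors.

## 3 Stable Limits

When (2.1) fails, the error in $\hat D$ need not be negligible. For $1<q<2$, put $\kappa=1-1/q$, and let $p_*=\min_Ip$.

**Theorem 2.** Assume (C1)–(C4) and $h=cn^{-1/5}$ with $c>0$. Suppose that $P(\varepsilon^2>t)\sim c_0t^{-q}$ with $c_0>0$ and $1<q\le5/3$. Let $\Lambda$ be the stable variable with

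$$\log E\exp(i\omega\Lambda)=c_0q\int_0^\infty\{\exp(i\omega t)-1-i\omega t\}\,t^{-q-1}dt .$$

Then

$$n^{\kappa}\Big\{\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1\Big\}\xrightarrow{d}\begin{cases}(p_*|I|)^{-\kappa}\Lambda,&q<5/3,\\[2pt](p_*|I|)^{-2/5}\Lambda+Z,&q=5/3,\end{cases}$$

where $Z\sim N\big(\tfrac12c^2\ddot\nu(x)\mu_2,\ VR(W)/\{cp(x)\}\big)$ is independent of $\Lambda$.

**Remark 4.** The estimator does not depend on $q$. For the $t_3$ errors used in the simulations of CCP, its rate is $n^{1/3}$ and its limit is $3/2$-stable.

## 4 Lower Bounds

In this section the pairs $(Y_i,X_i)$ are independent, (C1)–(C3) hold, and $h=cn^{-1/5}$. Lower bounds require some uniformity, since an estimator can be tailored to a single distribution.

Call a sequence of densities $f_n$ a *local perturbation* of $f$ if $f_n\le2f$ and $\int|f_n-f|=O(1/n)$. Drawing the errors from $f_n$, with $m,\sigma,p$ unchanged, turns the conditional variance into $\sigma_n^2(x)=\sigma^2(x)Var_{f_n}(\varepsilon)$.

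**Theorem 3.**

(a) Let $1<q<2$ and $\limsup_{t\to\infty}t^qP(\varepsilon^2>t)>0$. There is no estimator $\tilde\sigma^2$ for which $n^\kappa\{\tilde\sigma^2-\sigma_n^2(x)\}$ converges to the same probability law under every local perturbation.

(b) If (2.1) holds, then $n^{2/5}\{\hat\sigma^2(x)-\sigma_n^2(x)\}$ has the same normal limit under every local perturbation.

Take $q=5/3$. For each individual $f$, condition (2.1) is then necessary and sufficient for some estimator to have such a locally uniform limit at rate $n^{2/5}$. Part (a) also shows that, in the setting of Theorem 2, no estimator has error $o_p(n^{-\kappa})$ under all local perturbations.

Next let $g=(g_1,g_2)$ be smooth with compact support, and replace $m(z)$ and $\nu(z)$ by

$$m(z)+\frac{\sigma(x)}{\sqrt{nh}}\,g_1\Big(\frac{z-x}h\Big),\qquad\nu(z)+\frac1{\sqrt{nh}}\,g_2\Big(\frac{z-x}h\Big).\tag{4.1}$$

The added terms have uniformly bounded second derivatives. Call $\tilde\sigma^2$ *regular with kernel $W$* if, under (4.1),

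$$\sqrt{nh}\,\{\tilde\sigma^2/\sigma^2(x)-1\}-\int Wg_2$$

has a limit law that does not depend on $g$. Here $\sigma^2(x)$ is the unperturbed value. In words, the estimator responds to local changes of $\nu$ as a smoother with kernel $W$ and bandwidth $h$ does. This rules out lowering the variance merely by smoothing more.

**Theorem 4.** Suppose $f$ has finite information. The limit law of any estimator that is regular with kernel $W$ is the convolution of $N(0,VR(W)/p(x))$ with another probability law. Under (2.1), $\hat\sigma^2(x)$ is regular with kernel $W$, and for it the other law is a point mass.

## 5 Proofs

We may assume $\alpha\le1/4$. The letter $C$ denotes constants that do not depend on $n$ or on $T\in\mathcal T_k$. We write $a_n\preceq b_n$ for $a_n\le Cb_n\log^Cn$. Let $e$ denote a vector of independent variables with density $f$, and put $\tau(T)=ET(e)$ and $v(T)=Var\,T(e)$.

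The first lemma shows that variation of the mean within a block has only a second order effect on the expectation of $T$.

**Lemma 1.** Let $T\in\mathcal T_k$. Let $\mu,\gamma\in\mathbb R^k$ satisfy $\max|\mu_j|\le\eta$ and $\max|\gamma_j-1|\le\eta'\le1/2$. Put $\rho=T(\mu+\gamma e)-T(e)$, with coordinatewise products. Then

$$ET(e)^4\preceq1,\qquad E\rho^2\preceq(\eta+\eta')^2,\qquad|E\rho|\preceq\eta^2+\eta'.$$

**Proof.** It suffices to treat one function $H$ in (1.3), of size and degree at most $k$. On the unit ball, $\sum_ju_j^a$ and its first two derivatives have norms at most $1$, $a$ and $a^2$. The first two derivatives of $u$ and of $\log Q$ with respect to $y$ are $O(Q^{-1/2})$ and $O(Q^{-1})$. Hence

$$\|\nabla H\|\le CkQ^{-1/2},\qquad\|\nabla^2H\|\le Ck^2Q^{-1}.\tag{5.1}$$

Deleting coordinates does not increase $Q$, and $Q(y)\ge(y_i-y_j)^2/2$. So for $l$ independent variables with densities at most $2\sup f$,

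$$P\{Q(y_1,\dots,y_l)\le t^2\}\le(Ct)^{l-1}.\tag{5.2}$$

The first claim follows, because $|\log Q|^4\le C(Q+Q^{-1})$ and $EQ(e)\le k$.

Let $y(t)=e+t\{\mu+(\gamma-1)e\}$ for $0\le t\le1$. Applying (5.2) to seven coordinates other than the $j$th gives $E\{(1+e_j^2)/Q(y(t))\}\le C$. Almost surely the path avoids constant vectors, since the exceptional $e$ lie on a two-parameter surface. By (5.1),

$$\rho^2\le Ck^2\|\mu+(\gamma-1)e\|^2\int_0^1Q(y(t))^{-1}dt,$$

which gives the second claim.

The same argument gives $E|H(\mu+\gamma e)-H(\mu+e)|\preceq\eta'$. Taylor's formula and (5.1) give

$$|EH(\mu+e)-EH(e)-\mu^TE\nabla H(e)|\preceq\eta^2 .$$

The coordinates of $E\nabla H(e)$ are equal, because $H$ is symmetric. They sum to zero, because $H$ is translation invariant. Thus $E\nabla H(e)=0$. ∎

**Lemma 2.** $V$ is finite, $kv(T)\ge V$ for all $T\in\mathcal T_k$, and $\min_{\mathcal T_k}kv(T)\to V$. If $f$ has finite information, then $V=4(\mathcal I^{-1})_{22}$.

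**Proof.** *Lower bound.* Let $\psi_j(u)=E\{T(e)|e_j=u\}$ and $\psi=\sum_j\psi_j$. By (5.1) and (5.2), $|\partial_jT|$ is dominated by an integrable function of the other coordinates. So $\psi$ is $C^1$ with bounded derivative. Differentiating (1.2) gives $\sum\partial_jT=0$ and $\sum y_j\partial_jT=2$, so $\psi\in\Psi$. By Cauchy–Schwarz and Hájek projection,

$$V\le Var\,\psi(\varepsilon)\le k\sum_jVar\,\psi_j(\varepsilon)\le kv(T)<\infty.$$

*Upper bound.* Fix $\psi\in\Psi$, centred so that $E\psi(\varepsilon)=0$. For $r\ge8$ a power of two and $y\in\mathbb R^r$, set

$$L_r=\frac2r\sum_{i\le r/2}\log(y_{2i}-y_{2i-1})^2-E\log(e_2-e_1)^2,\qquad F_r=\frac1r\sum_j\psi\{(y_j-\bar y)\exp(-L_r/2)\}.$$

Then $L_r$ satisfies (1.2), and $F_r$ is location and scale invariant. At $y=e$, both $\bar e$ and $L_r$ are $O_p(r^{-1/2})$.

The gradient of $(a,t)\mapsto\psi\{(e_j-a)\exp(-t/2)\}$ is continuous, and is dominated near the origin by a multiple of $1+|e_j|$. Its mean at the origin is $(0,-1)$. The uniform law of large numbers therefore gives

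$$L_r+F_r=r^{-1}\sum_j\psi(e_j)+o_p(r^{-1/2}).$$

Hence $\sqrt r(L_r,L_r+F_r)$ converges to a centred normal vector $(Z_0,Z_1)$ with $EZ_1^2=Var\,\psi(\varepsilon)$.

The statistic $H^*=L_r+r^{-1/2}[r^{1/2}F_r]_c$ satisfies (1.2). Since $\sqrt rL_r$ has bounded fourth moments,

$$rE H^*(e)^2\to E(Z_0+[Z_1-Z_0]_c)^2\qquad(r\to\infty).$$

The right side tends to $Var\,\psi(\varepsilon)$ as $c\to\infty$. So for every $\eta>0$ there are a fixed $r$ and a statistic $H^*$ satisfying (1.2) with $r\,Var\,H^*(e)<V+\eta$. Averaging over permutations makes $H^*$ symmetric without increasing its variance.

Now $H^*-\log Q$ is a symmetric, square integrable function of $u$, which ranges over a compact set. By Stone–Weierstrass and symmetrization, it is an $L^2$ limit of symmetric polynomials in $u$. By Newton's identities, with $\sum u_j=0$ and $\sum u_j^2=1$, these are linear combinations of the products in (1.3). Changing the coefficient of the empty product only adds a constant, so we may make the coefficients sum to one.

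We obtain a finite affine combination of functions (1.3), all of size $r$, with variance below $(V+2\eta)/r$. Its average $T$ over $k/r$ subvectors lies in $\mathcal T_k$ for large $k$, and $kv(T)<V+2\eta$.

*Finite information.* Integration by parts turns the constraints defining $\Psi$ into $E(\psi\ell_1)=0$ and $E(\psi\ell_2)=2$. The scores have mean zero. They are linearly independent, since a linear relation would make $(a+bu)f(u)$ constant with $(a,b)\neq(0,0)$. So the least variance in $L^2(f)$ under these constraints is $4(\mathcal I^{-1})_{22}$.

The $C^1$ functions with bounded derivative form a dense subspace of $L^2(f)$. Such a subspace meets any closed affine set of finite codimension in a dense subset of it. The formula follows. ∎

We next deal with dependence. Suppose $l+1$ stretches of the process are separated by gaps of length at least $d$. Replacing them by independent stretches with the same marginal laws changes the probability of any event by at most $l\beta(d)$ (Eberlein, 1984).

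Since $k\beta(\lfloor n/k^2\rfloor)\to0$, we may treat the segments as the first $n_0$ terms of $k+1$ independent infinite copies of the process. By ergodicity, each copy visits each bin infinitely often. Thus $X_A,\varepsilon_A,Y_A\in\mathbb R^k$ are defined for every block $A=(b,s)$, $s\ge1$.

**Lemma 3.** For each $\eta>0$, with probability tending to one, every bin count in every segment is at least $1-\eta$ times its mean. Moreover, $\hat N_i/N_i\to1$ in probability, where $N_1=\lfloor n_0\delta p(x)\rfloor$ and $N_2=\lfloor n_0\delta p_*\rfloor$.

**Proof.** Cut each segment into runs of length $d=\lceil1/\delta\rceil$. The number of runs per segment is of order $n_0\delta\ge C^{-1}\log^2n$. By (C2) and (C4), the count $K$ of one bin in one run satisfies

$$EK\ge C^{-1},\qquad EK^2\le Cd\delta+Cd^2\delta^2\le C.$$

Treat the odd runs and the even runs separately. Making them independent costs $O\{n\delta\beta(d)\}=o(1)$ in total, over all segments and bins.

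For a sum $\Sigma$ of independent $K_i\ge0$, the inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give

$$P(\Sigma\le E\Sigma-t)\le\exp\Big\{-t^2\Big/\Big(2\sum EK_i^2\Big)\Big\}.$$

For $t=\eta E\Sigma/2$, this is at most $\exp(-\eta^2\log^2n/C)$. A union bound over the $O(nk)$ sums proves the first claim, since the final incomplete run carries a vanishing share of the mean.

For any one deterministic sequence of bins, Chebyshev's inequality in the same coupling shows that the count divided by its mean tends to one. Apply this to a bin with $w_b\ne0$ and to a bin containing a minimizer of $p$. Continuity of $p$ gives the second claim. ∎

**Lemma 4.**

(a) The variables $\varepsilon_{A,j}$, over all blocks $A$ and all $j\le k$, are independent with density $f$. For each $A$, the vector $\varepsilon_A$ is independent of $X_A$.

(b) For finitely many blocks $A$, let $g_A$ satisfy $Eg_A(\mathbf x,e)=0$ and $Eg_A(\mathbf x,e)^2\le v_A$ for all possible values $\mathbf x$ of $X_A$. Then

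$$E\Big\{\sum_Ag_A(X_A,\varepsilon_A)\Big\}^2\le k\sum_Av_A .$$

**Proof.** (a) This is the classical optional skipping argument. In copy $j$, the block $A(t)$ that observation $t$ joins is determined by $X_1,\dots,X_t$. Take bounded functions $\phi_A$ with $E\phi_A(\varepsilon)=1$, all but finitely many equal to 1, and use the factor 1 when $X_t\notin I$.

By (C1), $\prod_{i\le t}\phi_{A(i)}(\varepsilon_i)$ is a bounded martingale. So $E\prod_A\phi_A(\varepsilon_{A,j})=1$, which identifies the joint law. Conditioning on the time of the visit shows that $\varepsilon_{A,j}$ is independent of $X_{A,j}$. Independence of the copies completes (a).

(b) For fixed $\mathbf x$, write $g_A=\sum_jg_{A,j}$, where

$$g_{A,j}=E(g_A|e_1,\dots,e_j)-E(g_A|e_1,\dots,e_{j-1}).$$

Evaluate these functions at $(X_A,\varepsilon_A)$. By (a), $\sum_jEg_{A,j}^2\le v_A$.

Fix $j$ and condition on all other copies. In the time order of copy $j$, the terms $g_{A(t),j}$ are martingale differences, by (C1). Hence $E(\sum_Ag_{A,j})^2=\sum_AEg_{A,j}^2$. Cauchy–Schwarz over $j$ finishes the proof. ∎

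**Lemma 5.** Suppose $P(\varepsilon^2>t)=O(t^{-q})$ with $1<q<2$. For constants $|c_i|\le1$,

$$E\Big|\sum_{i\le N}c_i(e_i^2-1)\Big|\le CN^{1/q}.$$

If the tail is $o(t^{-q})$, the bound is $o(N^{1/q})$.

**Proof.** Split $\zeta=\varepsilon^2-1$ at $|\zeta|=N^{1/q}$ and centre both parts. The expectation is at most

$$\big\{NE\zeta^21(|\zeta|\le N^{1/q})\big\}^{1/2}+2NE|\zeta|1(|\zeta|>N^{1/q}).$$

Integrating the tail bound gives both claims. ∎

**Proof of Theorem 1.** In Steps 1–3 we replace (2.1) by the assumption that $P(\varepsilon^2>t)=O(t^{-q})$ for some $q\in(1,2)$.

*Step 1: the selected statistic.* By Lemma 3, with probability tending to one, segment 0 has at least $n^{1/2}/(Ck)\ge kM$ visits to $[x,x+n^{-1/2}]$. As in Lemma 4(a), the errors at the first $kM$ visits are independent with density $f$.

By Chebyshev's inequality and (5.2), the following hold outside an event of probability $O\{kM(n^{-1/2}+n^{-7/20})\}=o(1)$:

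- all these errors are at most $n^{1/4}$ in absolute value;
- $Q^{1/2}\ge n^{-1/20}$ on each consecutive group of eight of them.

Then each $\{Y_i-m(x)\}/\sigma(x)$ differs from $\varepsilon_i$ by at most $C(n^{-\alpha/2}+n^{-1/4})\le Cn^{-1/10}$. The function $Q^{1/2}$ is 1-Lipschitz, so it stays above $n^{-1/20}/2$ along the line segments joining the two vectors. By (5.1), on each pilot vector,

$$\sup_{T\in\mathcal T_k}|T(Y)-\nu(x)-T(\varepsilon)|\preceq n^{-1/20}.$$

So $\hat v(T)^{1/2}$ is within the same order of the sample standard deviation computed from the errors.

By the fourth moment bound in Lemma 1, each of the at most $k^2$ sample covariances of the $\bar H_i(\varepsilon)$ has mean absolute error $\preceq M^{-1/2}$. Hence $\sup_Tk|\hat v(T)-v(T)|\to0$ in probability. Lemma 2 gives

$$kv(\hat T)\xrightarrow{p}V,\qquad k\hat v(\hat T)\xrightarrow{p}V.$$

Segment 0 is independent of the others. By conditioning on it and passing to subsequences, it suffices to treat a deterministic sequence $T\in\mathcal T_k$ with $kv(T)\to V$. Write $\tau=\tau(T)$.

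*Step 2: the local average.* For $A=(b,s)$, put

$$y_A=\{Y_A-m(z_b)\}/\sigma(z_b)=\mu_A+\gamma_A\varepsilon_A .$$

Here $\mu_A$ and $\gamma_A$ are functions of $X_A$, with $|\mu_{A,j}|\le C\delta^\alpha$ and $|\gamma_{A,j}-1|\le C\delta$. By (1.2),

$$T(Y_A)=\nu(z_b)+\tau+\xi_A+\rho_A,\qquad\xi_A=T(\varepsilon_A)-\tau,\quad\rho_A=T(y_A)-T(\varepsilon_A).$$

The $\xi_A$ are independent and identically distributed. Centre $\rho_A$ at its conditional mean given $X_A$ and apply Lemmas 1 and 4. For deterministic $c_A$, this gives

$$\Big\|\sum c_A\rho_A\Big\|_{L^2}\preceq n^{-\alpha}\Big(\sum c_A^2\Big)^{1/2}+n^{-2\alpha}\sum|c_A|.\tag{5.3}$$

With probability tending to one, $1\le\hat N_i\le C\log^3n$. So a moment bound valid for each deterministic value of $\hat N_i$ in this range holds in probability at the random value, with a further logarithmic factor. We use this for the remainder terms below.

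Riemann sums give $\sum w_b^2\sim R(W)\delta/h$, $\max|w_b|=O(\delta/h)$ and $\sum|w_b|=O(1)$. By (5.3), the $\rho_A$ contribute $o_p\{(nh)^{-1/2}\}+O_p(n^{-2\alpha}\log^Cn)$ to $\hat\nu(x)$.

Define

$$Z_n=\frac{\sqrt{nh}}{N_1}\sum_{s\le N_1}\sum_bw_b\,\xi_{(b,s)} .$$

Its variance is $nh\,v(T)\sum w_b^2/N_1\to VR(W)/p(x)$. The fourth moments of its independent summands add up to $\preceq(nh)^{-1}$. Thus $Z_n\xrightarrow{d}N(0,VR(W)/p(x))$.

The inner sums are independent and identically distributed in $s$. By Kolmogorov's inequality, moving the upper limit by at most $\eta N_1$ changes $Z_n$ by $O_p(\eta^{1/2})$, uniformly over such moves. So Lemma 3 lets us replace $\hat N_1$ by $N_1$. With $B_n=\sum w_b\nu(z_b)-\nu(x)$, we obtain

$$\hat\nu(x)-\tau-\nu(x)=B_n+\frac{Z_n+o_p(1)}{\sqrt{nh}}+O_p(n^{-2\alpha}\log^Cn).\tag{5.4}$$

*Step 3: the normalizing constant.* First give $\hat N_2$ a deterministic value in $[1,C\log^3n]$. Write

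$$S^2(y_A)=1+\zeta_A+\omega_A,\qquad\zeta_A=k^{-1}\sum_j(\varepsilon_{A,j}^2-1).$$

Dropping the index $A$,

$$\omega=\frac1k\sum_j(\gamma_j^2-1)\varepsilon_j^2+\frac1k\sum_j(\mu_j^2+2\mu_j\gamma_j\varepsilon_j)-\frac1{k(k-1)}\sum_{i\ne j}y_iy_j .$$

The first term has $L^1$ norm $O(\delta)$. Given $X_A$, the rest has mean $O(\delta^{2\alpha})$ and bounded variance. By Lemma 4, an average over $N$ blocks with bounded deterministic weights satisfies

$$E|\mathrm{av}(c_A\omega_A)|\preceq N^{-1/2}+n^{-2\alpha}.\tag{5.5}$$

For a bin $b$ in cell $G$, put $c_b=\exp\{\nu(z_b)-\bar\nu_G\}$, where $\bar\nu_G=\mathrm{av}_G\,\nu(z_b)$. As $\nu$ is Lipschitz, $c_b=1+O(n^{-1/4})$. The linear term averages to zero, so $\mathrm{av}_Gc_b=1+O(n^{-1/2})$. Now

$$\exp(\tau)\hat D=\frac1M\sum_G\exp(-\Delta_G)(1+\Gamma_G),$$

where

$$\Delta_G=\mathrm{av}_G(\xi_A+\rho_A),\qquad\Gamma_G=\mathrm{av}_G\{c_b(1+\zeta_A+\omega_A)\}-1.$$

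Up to logarithmic factors, there are $n^{3/4}$ blocks per cell and $n$ blocks in all. Let bars denote overall averages. From (5.3), (5.5) and Lemmas 1 and 5,

$$E\Delta_G^2\preceq n^{-3/4},\qquad E|\bar\Delta|\preceq n^{-2\alpha},$$

$$E|\Gamma_G|\preceq n^{-3\kappa/4},\qquad E|\bar\Gamma-\bar\zeta|\preceq n^{-1/4-\kappa}+n^{-2\alpha}.$$

Here we used $1/5<\alpha\le1/4$ and $\kappa<1/2$. In particular, $E\max_G\Delta_G^2\preceq n^{-1/2}$. On the event $\max|\Delta_G|\le1$,

$$|\exp(\tau)\hat D-1+\bar\Delta-\bar\Gamma|\le\frac CM\sum_G\Delta_G^2+C\max_G|\Delta_G|\cdot\frac1M\sum_G|\Gamma_G| .$$

The right side is $O_p\{(n^{-3/4}+n^{-1/4-3\kappa/4})\log^Cn\}=o_p(n^{-\kappa})$. The logarithmic cost of the random $\hat N_2$ does not affect this. Thus

$$\exp(\tau)\hat D=1+\bar\zeta+o_p(n^{-\kappa})+O_p(n^{-2\alpha}\log^Cn).$$

It remains to simplify $\bar\zeta$. By Doob's maximal inequality and Lemma 5, changing the number of blocks per bin from $N_2$ by at most $\eta N_2$ changes the sum of the $\varepsilon_{A,j}^2-1$ by $O_p\{(\eta n)^{1/q}\}$, uniformly over such changes. Deleting the bins with $w_b\ne0$ changes the sum by $O_p\{(nh)^{1/q}\}$. Hence

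$$\exp(\tau)\hat D=1+U_n+o_p(n^{-\kappa})+O_p(n^{-2\alpha}\log^Cn).\tag{5.6}$$

Here $U_n$ is the average of $\varepsilon_{(b,s),j}^2-1$ over $w_b=0$, $s\le N_2$ and $j\le k$. Its number of terms is deterministic and asymptotic to $np_*|I|$. By Lemma 4(a), these terms are independent, and $U_n$ is independent of $Z_n$.

*Step 4: conclusion.* The bins and $W$ are symmetric about $x$, so $\sum w_b(z_b-x)=0$. Therefore $B_n=\frac12h^2\ddot\nu(x)\mu_2+o(h^2)$.

Under (2.1), take $q=5/3$, so that $\kappa=2/5$. Lemma 5 gives $U_n=o_p(n^{-2/5})$. Since $2\alpha>2/5$, (5.6) becomes

$$\exp(\tau)\hat D=1+o_p(n^{-2/5}).\tag{5.7}$$

For every $h$ we have $n^{-2/5}\le\max\{h^2,(nh)^{-1/2}\}$. Substituting (5.4) and (5.7) in (1.4) gives the normal limit. The other claims follow from Step 1 and Lemma 2. ∎

**Proof of Theorem 2.** By (5.4) and (5.6),

$$\hat\sigma^2(x)/\sigma^2(x)-1=B_n+(nh)^{-1/2}Z_n+U_n+o_p(n^{-\kappa}).$$

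The classical stable limit theorem gives $N^{-1/q}\sum_{i\le N}(e_i^2-1)\xrightarrow{d}\Lambda$. Hence $n^\kappa U_n\xrightarrow{d}(p_*|I|)^{-\kappa}\Lambda$.

If $q<5/3$, the first two terms are $o_p(n^{-\kappa})$. If $q=5/3$, their sum multiplied by $n^{2/5}$ converges to $Z$, and it is independent of $U_n$. ∎

**Proof of Theorem 3.** (a) We adapt the two-point tail perturbation familiar from heavy tailed mean estimation; see Devroye et al. (2016).

Choose $a>0$ and $t_j\to\infty$ with $\pi_j=P(\varepsilon^2>t_j)\ge at_j^{-q}$. Fix $\eta>0$ and put $n_j=\lceil\eta/\pi_j\rceil$, passing to a subsequence so that the $n_j$ increase. Let

$$f_{n_j}(u)=f(u)\{1+1(u^2>t_j)\}/(1+\pi_j),$$

and $f_n=f$ for all other $n$. This is a local perturbation. The laws of $n_j$ observations under $f$ and $f_{n_j}$ differ in total variation by at most $n_j\pi_j\to\eta$.

Put $b_j=E\varepsilon^21(\varepsilon^2>t_j)$. Then $b_j\to0$ and $b_j\ge t_j\pi_j\ge a^{1/q}\pi_j^\kappa$. Also $\{E\varepsilon1(\varepsilon^2>t_j)\}^2\le\pi_jb_j$. It follows that $Var_{f_{n_j}}(\varepsilon)=1+b_j\{1+o(1)\}$. So for large $j$,

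$$n_j^\kappa\{\sigma_{n_j}^2(x)-\sigma^2(x)\}\ge s:=\tfrac12\sigma^2(x)a^{1/q}\eta^\kappa .$$

Suppose a common limit exists, with distribution function $F$. Compare the probabilities of the event $n_j^\kappa\{\tilde\sigma^2-\sigma^2(x)\}\le t$ under the two laws. This gives $F(t)\le F(t-s)+\eta$ when $t$ and $t-s$ are continuity points, and then for all $t$ by right continuity.

Thus $F(t)-F(-t)\le(2t/s+1)\eta$ for every $t>0$. The right side tends to zero as $\eta\to0$, because $\kappa<1$. So $F$ is not a probability distribution function, a contradiction.

(b) Since $|f_n/f-1|\le1$, we have $\int(f_n-f)^2/f=O(1/n)$. The likelihood ratio of the sample therefore has bounded second moment, so the perturbed laws are contiguous to the original ones. Hence (5.7) still holds, with $\tau=\tau(\hat T)$ computed under $f$.

The statistic $\hat\nu(x)-\tau(\hat T)$ depends only on the covariates and on a set of errors selected by the covariates. This set has expected size $O(nh+kM)=o(n)$. So the law of the statistic changes by $o(1)$ in total variation. It follows that $n^{2/5}\{\hat\sigma^2(x)-\sigma^2(x)\}$ keeps its limit.

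Finally, for each $\eta>0$, (2.1) gives

$$\int u^2|f_n-f|\le\eta n^{3/5}\int|f_n-f|+E\varepsilon^21(\varepsilon^2>\eta n^{3/5})\le C\eta n^{-2/5}+o(n^{-2/5}).$$

By Cauchy–Schwarz, the squared mean of $f_n$ is of smaller order. Hence $\sigma_n^2(x)-\sigma^2(x)=o(n^{-2/5})$. ∎

**Proof of Theorem 4.** Finite information makes the location-scale family of $f$ differentiable in quadratic mean. Given the covariates, (4.1) shifts the standardized location and the log-scale of observation $i$ by

$$c_i=\frac1{\sqrt{nh}}\Big(\frac{\sigma(x)}{\sigma(X_i)}\,g_1\Big(\frac{X_i-x}h\Big),\ \frac12g_2\Big(\frac{X_i-x}h\Big)\Big)^T .$$

We have $\max\|c_i\|\to0$ and

$$\sum_ic_i^T\mathcal Ic_i\xrightarrow{p}\|g\|^2:=p(x)\int(g_1,g_2/2)\,\mathcal I\,(g_1,g_2/2)^T .$$

With $\ell=(\ell_1,\ell_2)^T$, the log-likelihood ratio is therefore $\sum c_i^T\ell(\varepsilon_i)-\frac12\|g\|^2+o_p(1)$. Its first term is linear in $g$ and asymptotically $N(0,\|g\|^2)$. So the experiments are locally asymptotically normal.

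We apply the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It concerns such experiments indexed by a linear subspace of a Hilbert space. If a statistic minus a continuous linear functional $\phi(g)$ has a limit law free of $g$, then that law has $N(0,\|\phi\|^2)$ as a convolution factor.

Take $\phi(g)=\int Wg_2$. Minimizing $\|g\|^2$ over $g_1$ leaves

$$\frac{p(x)\int g_2^2}{4(\mathcal I^{-1})_{22}}=\frac{p(x)}V\int g_2^2 .$$

Hence $\|\phi\|^2=VR(W)/p(x)$, which proves the first claim.

Steps 1–3 of the proof of Theorem 1 use $m$ and $\nu$ only through their Hölder and Lipschitz constants and a bound for $|\nu|$ on $I$. These stay bounded under (4.1). So (5.4) and (5.7) hold there, with $\sum w_b\nu(z_b)$ increased by $(nh)^{-1/2}\{\int Wg_2+o(1)\}$. Thus $\hat\sigma^2(x)$ is regular with kernel $W$, and its limit is $N\big(\frac12c^{5/2}\ddot\nu(x)\mu_2,\ VR(W)/p(x)\big)$. ∎
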